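# Exact Accuracy Thresholds for Global Inexact Oracles in Composite Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global inexact oracle of Sun, Necoara, and Tran-Dinh encloses a convex function between the two model functions of self-concordance, up to a relative error $\delta_0$ and an absolute error $\delta_1$. We ask how large these errors may be, and we find two exact thresholds. Put $\tau=\frac{1-\delta_0}{1+\delta_0}$, $\omega(t)=t-\ln(1+t)$, and $\Theta_n=\tau n+2\omega(\tau\sqrt n)$. First, all nondegenerate convex functions on $\mathbb R^n$ admit such an oracle if and only if $\delta_1\ge\Theta_n$, and the $\ell_1$-norm is extremal. Second, in every dimension, the initial objective gap bounds the oracle complexity of composite minimization if and only if $\delta_1<\Theta_1$. For $\delta_0=0$ this threshold is $3-2\ln2$. Below it, a dimension-free number of calls, linear in the gap, suffices, although Newton steps can stall. The proof uses a model-averaging scheme that reaches accuracy $\delta_1+\varepsilon$ however large $\delta_1$ is.

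## 1 Introduction

This paper deals with the composite convex program
$$F^\star=\inf_{x\in\mathbb R^n}\big\{F(x):=f(x)+R(x)\big\},\tag{1}$$
where $f$ and $R$ are proper, closed, and convex, and $F^\star$ is finite. The function $R$ is known, while $f$ is accessed through an oracle. A starting point $x^0\in\operatorname{dom}F$ is given, and $\Delta:=F(x^0)-F^\star$ is its gap.

Sun, Necoara, and Tran-Dinh [15] introduced the $(\delta_0,\delta_1)$-global inexact oracle, which relaxes the two-sided bound satisfied by self-concordant functions. They gave examples of other functions that admit one. They also analyzed an inexact proximal Newton algorithm (iPNA), whose iteration count depends on the instance only through $\Delta$.

**Why large errors?** The definition allows any $\delta_1\ge0$, and in the nonsmooth examples of [15] this parameter need not be small. This raises two questions.

- (i) At which error level does having an oracle stop being a restriction on $f$?
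- (ii) At which error level does $\Delta$ stop controlling the cost of solving (1)?

Both are answered by the numbers
$$\Theta_n:=\tau n+2\omega(\tau\sqrt n),\qquad\text{where}\quad\tau:=\frac{1-\delta_0}{1+\delta_0},\quad\omega(t):=t-\ln(1+t).\tag{2}$$

**Related work:** The oracle of [15] is a second-order counterpart of the first-order oracle in [5]. Optimal rates with inexact Hessians are known when the Hessian is Lipschitz in a fixed Euclidean norm [3], which is a different setting. For exact self-concordant oracles, the damped Newton method needs $O(1+\Delta)$ steps to reach constant accuracy [12]. Path-following needs about $\sqrt\Delta$ steps, up to a logarithm involving the size of the initial level set [7].

Question (i) is a counterpart for functions of the universal barrier problem for sets, where the optimal parameter is $n$ [4, 10, 13]. The closest geometric results concern John ellipsoids of log-concave functions [1, 8, 9]. In particular, Ivanov [8, Lemma 1.1] encloses a convex function, around one special point, between the indicator of an ellipsoid and a cone of slope $1/(n+2)$. Rescaled to slope one, that enclosure has an error of order $n^2$. We need an enclosure around every point, with the best error. We know of no earlier treatment of (i) or (ii).

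**Our approach and contribution:** We build oracles from a John-type problem with a prescribed center, and we minimize by averaging the lower models that the oracle returns.

- (a) Every closed convex function on $\mathbb R^n$ that has an open domain and is affine on no line admits an oracle with $\delta_1=\Theta_n$. The $\ell_1$-norm admits none with a smaller $\delta_1$ (Theorem 1).
- (b) If $\delta_1<\Theta_1$, then $O(1+\Delta)$ calls give accuracy $\delta_1+\varepsilon$, with a constant depending only on $\delta_0,\delta_1,\varepsilon$. If $\delta_1\ge\Theta_1$, no number of calls fixed in terms of $\Delta$ lets a deterministic method reduce the gap by more than one percent (Theorem 3).
- (c) For every $\delta_1$, the complexity is dimension-free and logarithmic in the initial distance to a solution (Theorem 2). At accuracy $2\delta_1$, its quadratic growth in large $\delta_1$ is optimal up to logarithms (Proposition 1).

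For comparison, the descent estimate of [15] is guaranteed to reach points with a certified gap only when $\delta_1<\omega(\tau)$. At $\delta_0=0$ this level is about $0.307$, whereas $\Theta_1\approx1.614$. As $\delta_0\to1$, the two levels have orders $\tau^2$ and $\tau$. We show that iPNA can indeed stall at $\delta_1=32\tau^2$.

**Paper organization:** Section 2 recalls the oracle and states two lemmas. Section 3 answers (i). Section 4 develops the algorithm, and Section 5 answers (ii). The lemmas are proved in the appendix.

## 2 Global Inexact Oracles

### 2.1 Notation and elementary facts

We write $\mathbb B$ for the closed unit ball of $\|\cdot\|_2$, $\mathbf 1$ for the all-ones vector, and $|\cdot|^*$ for the dual of a norm $|\cdot|$. Let $\omega_*(t):=-t-\ln(1-t)$ on $[0,1)$, and $\omega_*:=+\infty$ on $[1,\infty)$. We use the following facts.

- (E1) $\omega$ is increasing, convex, and $1$-Lipschitz. The functions $\omega(|\cdot|)$ and $\omega_*(|\cdot|^*)$ are Fenchel conjugates.
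- (E2) $\omega(r)\le r^2/2\le\omega_*(r)$, and $\omega_*(r)\le r^2$ for $r\le1/2$.
- (E3) $\theta^2\omega(r)\le\omega(\theta r)\le\theta\omega(r)$ for $\theta\in[0,1]$. Hence $\omega(r+s)\le2\omega(r)+2\omega(s)$.
- (E4) $\omega(r)+\omega(s)\ge2\omega(\sqrt{rs})$.
- (E5) $\omega(\sqrt{r^2+s^2})\le\omega(r)+s^2/2$ and $\omega_*(r)+s^2/2\le\omega_*(\sqrt{r^2+s^2})$.

Here (E3) follows from $\omega(r)=\int_0^1\frac{r^2u}{1+ru}\,du$, and (E4) from the convexity of $u\mapsto\omega(e^u)$. For (E5), differentiate $\omega(\sqrt u)$ and $\omega_*(\sqrt u)$.

### 2.2 The oracle

**Definition 1** ([15]). Let $\delta_0\in[0,1)$ and $\delta_1\ge0$. A *$(\delta_0,\delta_1)$-global inexact oracle* of $f$ assigns to each $x\in\operatorname{dom}f$ a number $\tilde f(x)$, a vector $g(x)$, and a matrix $H(x)\succ0$ such that, for all $y\in\mathbb R^n$,
$$\omega\big((1-\delta_0)\|y-x\|_{H(x)}\big)\le f(y)-\tilde f(x)-\langle g(x),y-x\rangle\le\omega_*\big((1+\delta_0)\|y-x\|_{H(x)}\big)+\delta_1.\tag{3}$$

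Put $a_x(y):=\tilde f(x)+\langle g(x),y-x\rangle$ and $|v|_x:=(1+\delta_0)\langle H(x)v,v\rangle^{1/2}$. Then (3) becomes
$$a_x(y)+\omega(\tau|y-x|_x)\le f(y)\le a_x(y)+\omega_*(|y-x|_x)+\delta_1.\tag{4}$$
This property is preserved by adding affine functions, by affine changes of variables, and by restriction to lines.

**Remark 1.** Definition 2 of [15] displays both inequalities only for $|y-x|_x<1$. However, the lower one is used at arbitrary $y$ in [15, Lemma 1], and we follow that usage. Under the purely local reading, question (i) degenerates. Any convex function with open domain would then qualify for every $\delta_1>\omega(\tau)$: take $g(x)\in\partial f(x)$, $\tilde f(x)=f(x)-\omega(\tau)$, and $H(x)$ large enough.

Let $\mathcal F_n$ be the class of proper closed convex functions on $\mathbb R^n$ that have an open domain and are not finite and affine on any line. Every $f$ with an oracle lies in $\mathcal F_n$: the upper bound in (4) forces the first property, and the lower bound forces the second.

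### 2.3 Two key properties

The first lemma is a John-type enclosure around an arbitrary point. Its proof is in Appendix A.1.

**Lemma 1.** *Let $f\in\mathcal F_n$ and $x\in\operatorname{dom}f$. There are an affine function $b$, an invertible matrix $A$, and a vector $\gamma$ with $\|\gamma\|_2\le\tau\sqrt n$ such that $\varphi(y):=(f-b)(x+Ay)$ satisfies*
$$\varphi\le0\ \text{ on }\mathbb B,\qquad\varphi(y)\ge\langle\gamma,y\rangle-\tau n+\|\tau y-\gamma\|_2\ \text{ for all }y.\tag{5}$$

The second lemma shows that, below the level $\Theta_1$, the gap controls the distance to a solution. Its proof is in Appendix A.2.

**Lemma 2.** *Suppose that $f$ has a $(\delta_0,\delta_1)$-global inexact oracle and that $\eta:=\Theta_1-\delta_1>0$. Then (1) has a minimizer $x^\star$ with*
$$|x^\star-x^0|_{x^0}\le(10/\eta)^{\,7+8\Delta/\eta}.\tag{6}$$

## 3 The Generality of Global Inexact Oracles

Our first main result answers question (i).

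**Theorem 1.** *Let $\delta_0\in[0,1)$ and $n\ge1$.*

- (a) *If $\delta_1\ge\Theta_n$, then every $f\in\mathcal F_n$ has a $(\delta_0,\delta_1)$-global inexact oracle.*
- (b) *If $\delta_1<\Theta_n$, then the $\ell_1$-norm on $\mathbb R^n$ has none.*

*Proof.* (a) Fix $x$ and apply Lemma 1. It suffices to produce an answer for $\varphi$ at the origin. Take the norm $\|\cdot\|_2$ and
$$a(y):=\langle\gamma,y\rangle-\tau n-\omega(\|\gamma\|_2).$$
By (E1), $\|\tau y-\gamma\|_2\ge\omega(\tau\|y\|_2)-\omega(\|\gamma\|_2)$, so (5) gives the lower bound in (4). For $\|y\|_2<1$, the Fenchel–Young inequality gives
$$\varphi(y)\le0\le\langle\gamma,y\rangle+\omega_*(\|y\|_2)+\omega(\|\gamma\|_2)=a(y)+\omega_*(\|y\|_2)+\tau n+2\omega(\|\gamma\|_2).$$
Since $\|\gamma\|_2\le\tau\sqrt n$, the last two terms sum to at most $\Theta_n$.

(b) Suppose that $\|\cdot\|_1$ has an oracle, and query it at $s\mathbf 1$ with $s>0$. Substitute $s(\mathbf 1+y)$ for the variable and subtract an affine function. This gives a number $c$, a vector $g$, and a Euclidean norm $|\cdot|$ such that
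$$c+\langle g,y\rangle+\omega(\tau|y|)\le2s\sum_{i=1}^n\max\{-1-y_i,0\}\le c+\langle g,y\rangle+\omega_*(|y|)+\delta_1 .$$
In particular, $c\le0$.

Fix $\theta\in(0,1)$. If a coordinate vector satisfies $|e_i|\le1-\theta$, then adding the upper bounds at $\pm(1+\theta)e_i$ gives $s\theta\le\omega_*(1-\theta^2)+\delta_1$. Choose $s$ so large that this is false. Then $|e_i|>1-\theta$ for all $i$.

The lower bound at $y=re_i$, with $r\to\infty$, gives $g_i\le-\tau|e_i|$. Hence
$$\Sigma:=-\langle g,\mathbf 1\rangle\ge(1-\theta)\tau n.$$
The lower bound at $y=-\mathbf 1$ gives $c+\Sigma+\omega(\tau|\mathbf 1|)\le0$. The upper model is nonnegative, so its minimum $c-\omega(|g|^*)+\delta_1$ is nonnegative. By (E4) and $|\mathbf 1|\,|g|^*\ge\Sigma$,
$$\delta_1\ge\Sigma+\omega(\tau|\mathbf 1|)+\omega(|g|^*)\ge\Sigma+2\omega(\sqrt{\tau\Sigma}).$$
Letting $\theta\to0$ yields $\delta_1\ge\Theta_n$. $\square$

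**Remark 2.** The obstruction in (b) is an orthant, as in the lower bound for barrier parameters [13, Proposition 2.3.6]. For $\delta_0=0$, the classes defined by (3) contain the nondegenerate standard self-concordant functions at $\delta_1=0$. They first exhaust $\mathcal F_n$ at $\delta_1=n+2\sqrt n-2\ln(1+\sqrt n)$. Part (a) asserts only that the oracle exists, not that it is cheap to evaluate.

## 4 A Model-Averaging Scheme for Arbitrary Accuracy Levels

The scheme below averages lower models and searches along a segment, as in estimate sequences [12] and the methods of [2, 6]. The additional difficulty is that each model has its own norm, and these norms need not vary continuously. We count only oracle calls and assume that the auxiliary convex problems are solved exactly.

### 4.1 Normalization and averaged models

Fix $\varepsilon>0$ and put
$$\sigma:=2(\delta_1+\varepsilon),\quad d:=\frac{\delta_1}{\sigma},\quad\xi:=\frac{\varepsilon}{5\sigma},\quad\kappa:=\frac{16\max\{1,\sigma\}}{\tau},\quad\|v\|_x:=\frac{4|v|_x}{\min\{1,\sqrt\sigma\}}.$$
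Thus $d+5\xi=\frac12$ and $\kappa\ge16$. In the description and analysis of the scheme, $f$, $R$, and $a_x$ are divided by $\sigma$. By (E2) and (E3), (4) then implies
$$f\ge a_x+4\omega\Big(\frac{\|\cdot-x\|_x}{\kappa}\Big),\qquad f(y)\le a_x(y)+\tfrac34\ \text{ if }\|y-x\|_x\le2,\qquad f(x)\le a_x(x)+d.\tag{7}$$

A *piece* consists of a point $x\in\operatorname{dom}R$, an affine function $a$, and a Euclidean norm $\|\cdot\|$ such that
$$f\ge a+2\omega(\|\cdot-x\|/\kappa),\qquad f(y)\le a(y)+1\ \text{ if }\|y-x\|\le1.\tag{8}$$
Every oracle answer at a point of $\operatorname{dom}F$ is a piece.

Let $q(v):=\frac12\|v-x^0\|_{x^0}^2$, $R_t:=R+tq$, and $F_t:=f+R_t$. A *state* consists of a number $t>0$ and finitely many pieces $(x_i,a_i,\|\cdot\|_i)$ with weights $w_i\ge0$ summing to one. It determines
$$\begin{aligned}\psi&:=\sum_iw_i\Big[a_i+\omega\Big(\frac{\|\cdot-x_i\|_i}{\kappa}\Big)\Big],\qquad z:=\sum_iw_ix_i,\\ y&:=\arg\min(\psi+R_t),\qquad m:=(\psi+R_t)(y),\qquad G:=\sum_iw_iF_t(x_i)-m.\end{aligned}\tag{9}$$
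Since $\psi\le f$, convexity gives
$$F(z)\le F_t(z)\le m+G\le F(u)+tq(u)+G\qquad\text{for all }u.\tag{10}$$

### 4.2 The scheme

Set $\alpha:=\xi/(144\kappa)^2$, $\beta:=\alpha\xi/3$, and $J:=\lceil24\kappa^2/\xi\rceil$.

**Initialization.** Query $x^0$ and compute
$$\mu:=(a_{x^0}+R)(x^0)-\min_{\|v-x^0\|_{x^0}\le1}(a_{x^0}+R)(v),\qquad t_0:=2\mu+1,\qquad\hat x:=\arg\min(a_{x^0}+R_{t_0}).$$
Start with $t=t_0$ and the single piece $(\hat x,\ a_{x^0}-\frac14,\ \|\cdot\|_{x^0})$.

**Iteration.** For $s\in\{0,\frac1J,\dots,1\}$, put $x_s:=z+s(y-z)$. If $x_s\in\operatorname{dom}f$, write $a_s:=a_{x_s}$ and
$$\phi_s:=(a_s+R_t)(y)-(a_s+R_t)(z).$$
Call $s$ *low* if $x_s\in\operatorname{dom}f$ and $\phi_s\le0$.

1. *Search.* Find weights $\pi$ on the grid, summing to one, of one of the following types:
   - all weight on $0$, if $0$ is not low;
   - all weight on $1$, if $1$ is low;
   - weights on a low point $s^-$ and a non-low point $s^+=s^-+\frac1J$, with $\sum_s\pi_s\phi_s=0$.
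2. *Average.* Multiply the old weights by $1-\alpha$, and add the answers at the points $x_s$ with weights $\alpha\pi_s$. Recompute (9).
3. *Shrink.* Put $P:=\sqrt t\,\|y-x^0\|_{x^0}$ and $\lambda:=\beta/(1+P)$. Replace $t$ by $(1-\lambda)t$ and recompute (9).

We write $z^k$ for the point $z$ after $k$ iterations.

### 4.3 Global convergence

The key estimate is the following lemma, proved in Appendix A.3.

**Lemma 3.** *Suppose that $G\le1$. If $s<1$ is low, then $x_{s+1/J}\in\operatorname{dom}f$, so Step 1 is well defined. After Step 2, the new value of $G$ satisfies*
$$G^+\le(1-\alpha)G+\alpha(d+2\xi).\tag{11}$$

The next theorem is stated in the original units.

**Theorem 2.** *Let $f$ have a $(\delta_0,\delta_1)$-global inexact oracle, with any $\delta_1\ge0$, and let $x^\star$ solve (1). Put*
$$Q:=\frac{(1+\delta_1+\varepsilon)(\delta_1+\varepsilon)}{\tau\varepsilon},\qquad L:=\ln\Big(2+|x^\star-x^0|_{x^0}+\frac{1+\delta_1+\Delta}{\varepsilon}\Big).$$

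- (a) *For an absolute constant $C$, we have $F(z^k)-F^\star\le\delta_1+\varepsilon$ whenever*
$$k\ge CQ^2\Big(L+\sqrt{L\Delta/(\delta_1+\varepsilon)}\Big).$$
- (b) *An iteration takes $O(\ln(2Q))$ oracle calls and membership tests for $\operatorname{dom}f$. Without such tests, it takes $O(Q^2)$ calls, all made inside $\operatorname{dom}f$.*

*Proof.* (a) We work in normalized units, where the initial gap is $\bar\Delta:=\Delta/\sigma$.

*The initial state.* By (7), $\mu\le\bar\Delta+1$. Since $t_0/2>\mu$, the convex function $a_{x^0}+R_{t_0}$ is larger on the unit sphere around $x^0$ than at $x^0$. Hence $\|\hat x-x^0\|_{x^0}\le1$. By (E3) and (E2),
$$2\omega(\|v-\hat x\|_{x^0}/\kappa)\le4\omega(\|v-x^0\|_{x^0}/\kappa)+\tfrac14 .$$
Together with (7), this shows that the initial triple is a piece. For this state $y=\hat x$, so $G\le1$.

*The effect of Step 3.* Suppose that $G\le1$ before this step. Write $\|\cdot\|$ for $\|\cdot\|_{x^0}$. Strong convexity gives
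$$F_t\ge\psi+R_t\ge m+\tfrac t2\|\cdot-y\|^2.\tag{12}$$
Subtract $\lambda tq$ and minimize the resulting quadratic. The new value of $m$ is at least $m-\lambda tq(y)-\lambda^2P^2$.

By (10) and (12), $t\|z-y\|^2\le2$. So the sum $\sum_iw_iF_t(x_i)$ decreases by at least
$$\lambda tq(z)\ge\lambda tq(y)-\sqrt2\,\lambda P.$$
Since $\lambda P\le\beta$, Step 3 increases $G$ by at most $\sqrt2\beta+\beta^2\le\alpha\xi$. By (11) and induction, $G\le1$ throughout, and
$$G_k\le d+3\xi+e^{-\alpha k}.$$

*The decay of $t$.* Let $V(t):=\min F_t$, attained at $x(t)$. Just before Step 3, (10) and (12) give $t\|x(t)-y\|^2\le2$. Therefore
$$V(t)-V((1-\lambda)t)\ge\lambda t\,q(x(t))\ge\tfrac\lambda2(P-2)_+^2 .$$
Since $F^\star\le V\le F(x^0)$, summation gives $\sum_j\lambda_j(P_j-2)_+^2\le2\bar\Delta$. Put $\Gamma_k:=\sum_{j<k}\lambda_j$. As in the path-following count of [7], the Cauchy–Schwarz inequality yields
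$$k\beta=\sum_{j<k}\lambda_j(1+P_j)\le3\Gamma_k+\sqrt{2\bar\Delta\,\Gamma_k}.$$

Let $L':=\ln\big((1+t_0q(x^\star))/\xi\big)$, which is $O(L)$. If $k\beta\ge3L'+\sqrt{2\bar\Delta L'}$, then $\Gamma_k\ge L'$ and $\alpha k\ge L'$. Since $t_k\le t_0e^{-\Gamma_k}$, (10) gives
$$F(z^k)-F^\star\le d+3\xi+e^{-L'}\big(1+t_0q(x^\star)\big)=d+4\xi.$$
Multiplying by $\sigma$ and using $1/\beta=O(Q^2)$ proves (a).

(b) We have $J=O(Q^2)$. Bisection performs Step 1 with $O(\ln J)$ calls and tests. Alternatively, scan the grid upward from $0$ until the first non-low point or until $s=1$. By Lemma 3, this scan never leaves $\operatorname{dom}f$. $\square$

### 4.4 Optimality of the dependence on the errors

For $\varepsilon=\delta_1\ge1$, the factor $Q^2$ has order $(\delta_1/\tau)^2$. The resisting-oracle technique of [11] shows that this factor is necessary. In all lower bounds, the output of a method counts as one of its queries.

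**Proposition 1.** *Let $\delta_1\ge1$ and $K:=\lfloor(\delta_1/(100\tau))^2\rfloor\ge1$. For every deterministic method there is an instance on $\mathbb R^{2K}$ with $R=0$, $\Delta\le9\delta_1$, and $|x^\star-x^0|_{x^0}=O(\delta_1/\tau)$, on which the first $K$ queries all have gap greater than $2\delta_1$.*

*Proof.* Let $\rho:=\delta_1/(4\tau)$ and $x^0:=0$. For orthonormal vectors $v_1,\dots,v_K$, put
$$B(x):=-\ln(1-\|x\|_2^2/\rho^2),\qquad f(x):=B(x)+\tfrac{\delta_1}{4}\max_{j\le K}\langle v_j,x\rangle.$$
Let $a_x$ be a linearization of $f$ at $x$, lowered by $\delta_1/2$, and let $|v|_x^2:=\|v\|_{\nabla^2B(x)}^2+\|v\|_2^2$.

The function $B$ is standard self-concordant, so it satisfies (3) with exact derivatives and zero errors [12, Theorems 4.1.7 and 4.1.8]. For $x,y\in\operatorname{dom}f$, (E1) gives
$$\omega(\tau|y-x|_x)\le\omega(\|y-x\|_{\nabla^2B(x)})+2\tau\rho.$$
Since $2\tau\rho=\delta_1/2$, the lower bound in (4) follows. The upper bound holds because the maximum term exceeds its linearization by at most $\delta_1/2$ when $\|y-x\|_2\le1$.

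On receiving the $i$th query, choose $v_i$ orthogonal to all queries so far and to $v_1,\dots,v_{i-1}$. The query can then be answered using only $v_1,\dots,v_i$, and $f\ge0$ at it. On the other hand,
$$-9\delta_1\le-\frac{\delta_1\rho}{4\sqrt K}\le F^\star\le f\Big(-\frac{\rho}{2\sqrt K}\sum_jv_j\Big)=\ln\tfrac43-\frac{\delta_1\rho}{8\sqrt K}<-2\delta_1 .$$
Finally, $|x^\star|_{x^0}^2\le2+\rho^2$. $\square$

On these instances Theorem 2, with membership tests, is tight up to logarithms. We do not claim that its joint dependence on all parameters is optimal.

## 5 Application: The Exact Complexity Threshold

### 5.1 When the initial gap bounds the complexity

We can now answer question (ii).

**Theorem 3.** *Let $\delta_0\in[0,1)$ and $n\ge1$.*

- (a) *Let $\delta_1<\Theta_1$ and $\varepsilon>0$. On every instance of (1) with a $(\delta_0,\delta_1)$-global inexact oracle, the scheme of Section 4 reaches accuracy $\delta_1+\varepsilon$ within $C'(1+\Delta)$ calls, all inside $\operatorname{dom}f$. The constant $C'$ depends only on $\delta_0,\delta_1,\varepsilon$.*
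- (b) *Let $\delta_1\ge\Theta_1$, $\Delta>0$, and $K\in\mathbb N$. For every deterministic method, there is an instance with $R=0$, $\operatorname{dom}f=\mathbb R^n$, and initial gap $\Delta$, on which the first $K$ queries all have gap at least $0.99\Delta$.*

*Proof.* (a) By Lemma 2, a minimizer exists for which $L=O(1+\Delta)$, with a constant depending only on $\delta_0,\delta_1,\varepsilon$. Now apply Theorem 2.

(b) First let $n=1$ and $x^0=0$. For $S>\Delta$, put
$$f_\infty(y):=\max\{-y,0\},\qquad f_S(y):=\max\{-y,\,-\Delta y/S,\,-\Delta\}.$$
Both functions have oracles by Theorem 1. Fix one for $f_\infty$, run the method on it, and let $X$ be the set of the first $K$ queries.

Consider the lower model $\ell_x:=a_x+\omega(\tau|\cdot-x|_x)$ for $x\in X$. Since $\ell_x\le0$ on $[0,\infty)$, the slope of $a_x$ is at most $-\tau|1|_x$. For $y\ge x$ we therefore have
$$\ell_x(y)\le a_x(x)-\ln(1+\tau|y-x|_x).$$
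So $\ell_x(y)\to-\infty$ as $y\to\infty$. Being convex, $\ell_x$ is nonincreasing.

Choose $S$ so large that $\ell_x(S)\le-\Delta$ and $x\le S/100$ for all $x\in X$. Then $\ell_x\le f_S$ everywhere. On $(-\infty,0]$ this holds because $f_S=f_\infty$, on $[0,S]$ by convexity, and on $[S,\infty)$ by monotonicity. Since $f_S\le f_\infty$, the upper models also remain valid.

Thus the answers on $X$ are valid for $f_S$. Complete them to an oracle of $f_S$ by Theorem 1. The method makes the same $K$ queries on this instance, and each has $f_S\ge-\Delta/100$. Moreover, $f_S(0)=0$ and $\min f_S=-\Delta$.

For $n>1$, add $\frac12\sum_{i\ge2}x_i^2$ to the function and $\sum_{i\ge2}v_i^2$ to the squared norm. Add the linearization of this quadratic to $a_x$. By (E5), (4) is preserved, and the same argument applies. $\square$

### 5.2 Relationship to the inexact proximal Newton method

Let $R=0$ and suppose that Newton directions are computed exactly. Theorem 1 of [15] gives
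$$f(x^{k+1})\le f(x^k)-\omega\big(|g(x^k)|_{x^k}^*\big)+\delta_1.$$
The lower model in (4) is bounded below exactly when $|g(x)|_x^*<\tau$. This estimate therefore forces descent at all other points only if $\delta_1<\omega(\tau)$. The next example shows that the order $\tau^2$ is a limitation of the method itself.

**Example 1.** Let $\tau\le\frac1{32}$ and $\delta_1:=32\tau^2$, so that $\delta_1<\Theta_1$. For $0<\nu<2\tau$, consider
$$f(x):=\nu x_1-2\tau\ln x_1+\tau^2x_2^2+2\tau|x_2|,\qquad x_1>0.$$
At $x$, choose a subgradient $g$ with $|g_2|\ge2\tau$, and let $a_x$ be the corresponding linearization. Put $c:=g_1/g_2$ if $x_1=1$, and $c:=0$ otherwise, so that $|c|\le1$. With $u:=(v_1/x_1,v_2)$, define
$$|v|_x^2:=u_1^2+(u_2+cu_1)^2.$$

Writing $r:=|v|_x$, we have $|u_1|\le r$, $|u_2|\le\sqrt2r$, and $r^2\le3u_1^2+2u_2^2$. By (E5) and (E3),
$$\omega(\tau r)\le2\tau\omega(|u_1|)+\tau^2u_2^2\le(f-a_x)(x+v).$$
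For $r<1$, (E2) and $4\sqrt2\tau r\le r^2/4+32\tau^2$ give
$$(f-a_x)(x+v)\le2\tau\omega_*(r)+2\tau^2r^2+4\sqrt2\tau r\le\omega_*(r)+\delta_1.$$
So this is a valid oracle.

On the line $x_1=1$, the second column of $H(x)$ is parallel to $g$. The Newton direction is therefore parallel to this line, and iPNA started there never leaves it, whatever step sizes are used. On the line $f>0$, whereas $\min f\to-\infty$ as $\nu\to0$. Thus iPNA stalls at an arbitrarily large gap on instances covered by Theorem 3(a).

## Appendix A: Proofs of the Technical Lemmas

### A.1 Proof of Lemma 1: A John-type enclosure with a prescribed center

Call $(x',A,l,c)$ *feasible* if $A$ is invertible and $f(x'+Au)\le c+\langle l,u\rangle$ for all $u\in\mathbb B$. Define
$$W(x'):=\inf\{c-\tau\ln|\det A|:\ (x',A,l,c)\text{ is feasible}\}.$$
By polar decomposition we may restrict the infimum to $A\succ0$. The problem is then jointly convex, so $W$ is convex. Adding an affine function to $f$ adds the same function to $W$. An affine change of variables transforms $W$ in the same way as $f$, up to a constant.

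**Attainment.** Since $f$ is affine on no line, $\operatorname{dom}f^*$ has an interior point [14, Corollary 13.4.2]. After adding an affine function, we may thus assume $f\ge\nu\|\cdot\|_2$ for some $\nu>0$. Feasibility, used at $\pm u$, then gives $\nu\|A\|\le c$ and $\|l\|_2\le c$.

For fixed $x'$, on a sublevel set of the objective, $c$, $A$, and $l$ are therefore bounded and $|\det A|$ is bounded away from zero. Since $f$ is closed, these sublevel sets are compact. Feasible tuples exist for each $x'$ in the open set $\operatorname{dom}f$. So $W$ is finite there, and the infimum is attained.

Take an optimal tuple at $x$, and define the affine function $b$ by $b(x+Au)=c+\langle l,u\rangle$. Replacing $f$ by $\varphi$, we have $\varphi\le0$ on $\mathbb B$ and $W(0)=0$. Choose $\gamma\in\partial W(0)$. Every feasible tuple for $\varphi$ then satisfies
$$c-\tau\ln|\det A|\ge\langle\gamma,x'\rangle.\tag{13}$$
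We apply (13) to two perturbations. In both, $e$ is a unit vector and $\epsilon\downarrow0$.

**The bound on $\gamma$.** Let $S:=(I+nee^\top)/(2\sqrt n)$. Then $\operatorname{tr}S=\sqrt n$, and $\langle e,u\rangle\le\langle Su,u\rangle$ for every unit vector $u$. Hence
$$\|\epsilon e+(I-\epsilon S)u\|_2\le1+O(\epsilon^2)$$
on the unit sphere, and by convexity on $\mathbb B$. So $(\rho\epsilon e,\ \rho(I-\epsilon S),\ 0,\ 0)$ is feasible for some $\rho=1-O(\epsilon^2)$. The first-order terms of (13) give $\langle\gamma,e\rangle\le\tau\sqrt n$. Thus $\|\gamma\|_2\le\tau\sqrt n$.

**The lower bound.** Fix $y\in\operatorname{dom}\varphi$ and let $\rho:=(1-\epsilon^2/(1-\epsilon)^2)^{1/2}$. For $\|u\|_2\le\rho$, put
$$\theta:=\epsilon(1+\langle e,u\rangle)\in[0,2\epsilon],\qquad u':=\frac{(1-\epsilon)u-\epsilon e}{1-\theta}.$$
Expanding the squares gives
$$(1-\theta)^2-\|(1-\epsilon)u-\epsilon e\|_2^2\ge(1-\epsilon)^2(1-\rho^2)-\epsilon^2=0,$$
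so $u'\in\mathbb B$. By convexity, $\varphi((1-\theta)u'+\theta y)\le\theta\varphi(y)$. The argument on the left equals $\epsilon(y-e)+((1-\epsilon)I+\epsilon ye^\top)u$. Therefore the tuple
$$x'=\epsilon(y-e),\qquad A=\rho\big((1-\epsilon)I+\epsilon ye^\top\big),\qquad l=\rho\epsilon\varphi(y)e,\qquad c=\epsilon\varphi(y)$$
is feasible. Since $\ln\det A=\epsilon(\langle e,y\rangle-n)+O(\epsilon^2)$, (13) yields
$$\varphi(y)\ge\langle\gamma,y\rangle-\tau n+\langle e,\tau y-\gamma\rangle.$$
Maximizing over $e$ proves (5). $\square$

### A.2 Proof of Lemma 2: The gap controls the distance

Note that $\eta\le\Theta_1\le\min\{3\tau,1.62\}$. Put $\theta:=(\eta/10)^2$, so that $1/\theta\ge38$. Since $\ln(1/\theta)\le20/(\mathrm e\,\eta)$, we have
$$\zeta:=\theta\big(4+\ln(1/\theta)\big)\le\eta/6\le\tau/2.$$

Let $|v|_{x^0}=1$, and suppose that $\Phi(r):=F(x^0+rv)$ is nonincreasing on $[0,T]$. We claim that
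$$D:=\Phi(\theta s)-\Phi(s/\theta)\ge\eta/2\qquad\text{whenever}\quad\frac1{\tau\theta^2}\le s\le\theta T.\tag{14}$$
Suppose instead that $D<\eta/2$. Then $D+\delta_1<2$.

Let $\varphi(y)$ be $f(x^0+syv)$ minus the affine function that agrees with it at $y=\theta$ and $y=1/\theta$. Then $\varphi\le0$ on $[\theta,1/\theta]$, and $\varphi\ge0$ elsewhere. On the corresponding segment, the monotone function $F$ lies at most $D$ below its chord. Since $R$ is convex, the same is true of $f$. Hence $\varphi\ge-D$ on $\mathbb R$.

The oracle answer at $y=1$ gives numbers $c$, $\gamma$, and $h>0$ such that
$$c-\gamma(y-1)+\omega(\tau h|y-1|)\le\varphi(y)\le c-\gamma(y-1)+\omega_*(h|y-1|)+\delta_1.\tag{15}$$
Taking $y=1$ shows that $-2<c\le0$.

**Step 1: $h>1-\theta$.** In the variable $y$, the answer at $x^0$ has norm $s|\cdot|$. Its affine part is at least $\varphi(0)-\delta_1\ge-\delta_1$ at the origin. Adding its lower bounds at $y=\pm\theta$, and using $\tau s\theta\ge1/\theta$, gives
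$$\varphi(-\theta)\ge2\omega(1/\theta)-2\delta_1.$$
If $h\le1-\theta$, adding the upper bounds in (15) at $y=1\pm(1+\theta)$ gives
$$\varphi(-\theta)\le D+2\delta_1+2\omega_*(1-\theta^2)\le D+2\delta_1+4\ln(1/\theta).$$
Together these imply $\omega(1/\theta)\le4+2\ln(1/\theta)$, which is false for $1/\theta\ge38$.

**Step 2: The slope.** Put $Y:=1/\theta-1$. The lower bound in (15) at $y=1/\theta$ gives
$$\gamma Y\ge-2+\tau(1-\theta)Y-\ln(1/\theta).$$
Multiplying by $\theta$, we obtain $\Sigma:=\gamma(1-\theta)\ge\tau-\zeta>0$.

**Step 3: The error level.** The lower bound in (15) at $y=\theta$ gives $c+\Sigma+\omega(\tau h(1-\theta))\le0$. Minimizing the upper model gives $c-\omega(\gamma/h)+\delta_1\ge-D$. By (E4) and (E1),
$$\delta_1+D\ge\Sigma+2\omega(\sqrt{\tau\Sigma})\ge\tau-\zeta+2\omega(\tau-\zeta)\ge\Theta_1-3\zeta.$$
Thus $D\ge\eta/2$, a contradiction. This proves (14).

Now apply (14) with $s=\theta^{-2j}/\tau$ for $j=1,\dots,k$. The corresponding intervals have disjoint interiors, so $T\ge\theta^{-2k-1}/\tau$ implies $\Delta\ge k\eta/2$. Taking $k=\lfloor2\Delta/\eta\rfloor+1$ and using $1/\tau\le3/\eta$, we see that $T$ is at most the right-hand side of (6).

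Any $u\in\operatorname{dom}F$ can be replaced by a minimizer of $F$ on the segment $[x^0,u]$, and $F$ is nonincreasing from $x^0$ to that minimizer. Hence $F^\star$ is the infimum of $F$ over the compact ball in (6). It is attained because $F$ is closed. $\square$

### A.3 Proof of Lemma 3: The key estimate for one averaging step

Let $b$ be the tangent affine function of $\psi$ at $y$, and put $h:=f-b\ge0$. By the optimality of $y$, we have $b+R_t\ge m$, with equality at $y$. Moreover,
$$G=\sum_iw_ih(x_i)+\sum_iw_i\big[(b+R_t)(x_i)-m\big].$$
Since $G\le1$, convexity gives
$$h(z)\le\sum_iw_ih(x_i)\le1,\qquad E:=(b+R_t)(z)-m\in[0,1].$$
Put $r_i:=\|y-x_i\|_i/\kappa$ and $\rho_i:=\|z-x_i\|_i/\kappa$, and define
$$N(v):=\sum_i\frac{w_i\|v\|_i}{1+r_i},\qquad M(p):=\sum_iw_i\|p\|_i^*,\qquad\mathcal E:=\sum_iw_i\{v:\|v\|_i\le1\}.$$
The function $M$ is the support function of $\mathcal E$.

**(a) An upper bound around $z$.** Let $\|v\|_i\le1$. Add the upper bounds in (8) at $x_i\pm v$ and use $h\ge0$. This gives $h(x_i+v)\le2h(x_i)+2$. By convexity,
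$$h\le4\quad\text{on }z+\mathcal E.\tag{16}$$

**(b) Curvature of the averaged model.** For a Euclidean norm, the Hessian of $\Omega:=\omega(\|\cdot\|)$ at $u$ has eigenvalues $(1+\|u\|)^{-2}$ and $(1+\|u\|)^{-1}$ relative to that norm. Hence
$$\Omega(u+v)-\Omega(u)-\langle\nabla\Omega(u),v\rangle\ge\int_0^1\frac{(1-\theta)\|v\|^2}{(1+\|u+\theta v\|)^2}\,d\theta.$$
We may bound $\|u+\theta v\|$ by $\|u\|+\theta\|v\|$, or by $\|u+v\|+(1-\theta)\|v\|$. The integral is therefore at least each of
$$\omega\Big(\frac{\|v\|}{1+\|u\|}\Big)\qquad\text{and}\qquad\ln\Big(1+\frac{\|v\|}{1+\|u+v\|}\Big)-1.$$
The first bound and Jensen's inequality give
$$(\psi-b)(y+v)\ge\omega(N(v)/\kappa).\tag{17}$$

Put $\chi_i:=\|y-z\|_i/(\kappa(1+\rho_i))$. The second bound gives $(\psi-b)(z)\ge\sum_iw_i\ln(1+\chi_i)-1$. By (8), $(f-\psi)(z)\ge\sum_iw_i\omega(\rho_i)$. Since $h(z)\le1$ and $\psi\ge b$, we obtain
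$$\sum_iw_i\omega(\rho_i)\le1,\qquad\sum_iw_i\big[\omega(\rho_i)+\ln(1+\chi_i)\big]\le2.$$
The first inequality implies $\sum_iw_i\rho_i\le3$. As $\|y-z\|_i\le\kappa(r_i+\rho_i)$, it follows that $N(y-z)\le4\kappa$.

Next, $1+r_i\le(1+\rho_i)(1+\chi_i)$ and $\ln(1+\rho)\le\omega(\rho)+0.4$. The second inequality thus gives $\prod_i(1+r_i)^{w_i}\le\exp(2.4)<12$. By the arithmetic–geometric mean inequality,
$$|\langle p,v\rangle|\le\prod_i\big(\|p\|_i^*\|v\|_i\big)^{w_i}\le12\,M(p)N(v).\tag{18}$$
In particular, $y-z\in48\kappa\,\mathcal E$.

**(c) The search.** For $x_s\in\operatorname{dom}f$, let $p_s$ be the gradient of $a_s-b$. Then $\phi_s=\langle p_s,y-z\rangle-E$. By (7), $(a_s-b)(x_s)\ge-d$, so
$$(a_s-b)(z)\ge-d-s(\phi_s+E)\ge-\tfrac32-s\phi_s.\tag{19}$$

Let $s$ be low. Then $(a_s-b)(z)\ge-2$, and $a_s-b\le4$ on $z+\mathcal E$ by (16). Hence $M(p_s)\le6$, and consequently $|\phi_s|\le289\kappa$.

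It also follows that $a_s-b\ge-8$, and so $f-a_s\le12$, on $z+\mathcal E$. By (7) and $\omega(5)>3$, all points of $z+\mathcal E$ are within $\|\cdot\|_{x_s}$-distance $5\kappa$ of $x_s$. Since $\mathcal E$ is symmetric, $\|v\|_{x_s}\le5\kappa$ for $v\in\mathcal E$. Therefore
$$\|y-z\|_{x_s}\le240\kappa^2\le J.$$
By (7), $x_{s+1/J}\in\operatorname{dom}f$. A non-low successor of a low point thus has $\phi>0$. Since also $z\in\operatorname{dom}f$, Step 1 is well defined.

In each of its three cases,
$$\sum_s\pi_s\,s\phi_s\le\xi,\qquad\sum_s\pi_s(1-s)\phi_s\ge-\xi.\tag{20}$$
This is immediate in the first two cases. In the third, the two sums are opposite, and the first equals $\pi_{s^-}|\phi_{s^-}|/J\le289\kappa/J\le\xi$.

**(d) The averaging step.** Put $a:=\sum_s\pi_sa_s\le f$, and let $p$ be the gradient of $a-b$. By (19) and (20), $(a-b)(z)\ge-2$. So (16) again gives $M(p)\le6$.

The new model satisfies $\psi^+\ge(1-\alpha)\psi+\alpha a$. By (17) and (18),
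$$(\psi^++R_t)(y+v)\ge m+\alpha(a-b)(y)+\tfrac12\omega(N(v)/\kappa)-72\alpha N(v).$$
By (E1) and (E2), the last two terms sum to at least $-\frac12\omega_*(144\alpha\kappa)\ge-\alpha\xi$. Since $m=(b+R_t)(y)$, we get
$$m^+\ge(1-\alpha)m+\alpha(a+R_t)(y)-\alpha\xi.\tag{21}$$

Finally, (7) and the convexity of $R_t$ give
$$F_t(x_s)\le(a_s+R_t)(y)+d-(1-s)\phi_s.$$
By (20), $\sum_s\pi_sF_t(x_s)\le(a+R_t)(y)+d+\xi$. Combining this with (21) proves (11). $\square$
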